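\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\allowdisplaybreaks
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\rD}{\mathrm{D}}
\newcommand{\sa}{\mathsf{a}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\title{Randomized Subspace Optimization Needs Its Proximal Term\\ and Still Misses the $1/K$ Rate on Convex Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomized Subspace Optimization (RSO) saves memory by repeatedly minimizing the loss, plus a proximal term with parameter $\eta$, over a random low-rank subspace. The proximal term is meant to secure convergence, but the known guarantee concerns gradient norms and also holds for exact minimization without it. We ask what the term does for the loss itself, when the loss is smooth, convex and has a minimizer. First, the term is necessary. Without it, for every rank below full rank and every admissible sampling law, RSO can escape to infinity while removing less than one percent of the initial optimality gap. Second, the term is sufficient. Every finite $\eta$ gives a rate $K^{-\alpha}$ in terms of the initial distance to a minimizer, with an explicit $\alpha<1$. Third, no fixed $\eta$ gives the rate $1/K$, although a single gradient step per subspace does. For the step size of the original analysis and small relative rank, the best dimension-free exponent lies between $0.977$ and $0.980$. For large $\eta$ it is of order $\eta^{-1/2}$. The results also cover alternating minimization and randomized proximal block coordinate minimization.
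\end{abstract}

\section{Introduction}

Low-rank subspace methods reduce the memory needed to train large models \cite{galore,golore,rac}. In the RSO method of Chen, Zhang, Liu, Yuan and Wen \cite{rso}, each outer iteration draws a thin random matrix $P$, minimizes $f(W+PB)+\|B\|^2/(2\eta)$ over $B$, and adds $PB$ to the weights. For an $L$-smooth loss and a suitable $\eta$, the average squared gradient norm after $K$ exact iterations is $O(1/K)$ \cite{rso,primer}.

\textbf{Two neighboring methods.} If the subspace is the whole space, RSO is the proximal point method. If the subproblem is replaced by one gradient step, RSO is random subspace gradient descent. On a convex loss, both neighbors reach an expected gap of $O(R^2/(\eta K))$, where $R$ is the initial distance to a minimizer \cite{guler,nesterov,luxiao}. It is natural to expect the same of RSO.

\textbf{Limitations of the existing theory.} Two points are unresolved.
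\begin{itemize}
\item[\textbf{L1.}] \textbf{The role of the proximal term is unexplained.} Exact minimization over a subspace lowers the loss at least as much as a gradient step in it. The gradient guarantee therefore survives when the proximal term is deleted, and it cannot tell us whether the term is needed.
\item[\textbf{L2.}] \textbf{There is no rate in terms of the initial distance.} Convex rates for methods that minimize over blocks or subspaces use the radius of the initial sublevel set \cite{beck,hong,stich,rsn}. This radius can be far larger than $R$. It is infinite whenever the set of minimizers is unbounded, as for overparameterized linear models.
\end{itemize}

\textbf{Main results and contributions.} Let $m$ be the number of rows of the weight matrix and $r$ the rank, and put
\[
\tau=\eta L\,\frac mr,\qquad \sa(w)=\frac{2w}{1+w^2}.
\]
\begin{itemize}
\item[\textbf{C1.}] \textbf{The proximal term is necessary.} Without it, the loss need not converge to its minimum, even for a smooth convex function on $\RR^{m\times 2m}$ (Theorem~\ref{thm-noprox}). This addresses \textbf{L1}.
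\item[\textbf{C2.}] \textbf{The proximal term is sufficient.} For every $\eta<\infty$, RSO converges with exponent $\sa(\sqrt{4+2\tau}-1)$. No assumption on sublevel sets is needed (Theorem~\ref{thm-upper}). This addresses \textbf{L2}.
\item[\textbf{C3.}] \textbf{The rate $1/K$ is false.} No dimension-free exponent above $\sa(\sqrt{1+(1-r/m)\tau})$ is possible (Theorem~\ref{thm-lower}). In the worst case, solving each subproblem exactly is thus polynomially slower than taking one gradient step on it.
\end{itemize}
Both negative results hold for all $1\le r<m$ and for every sampling law allowed in \cite{rso}, including Haar and coordinate sampling.

\section{Related Works}

\textbf{Explicit subspace steps.} The $O(1/K)$ bound in terms of the initial distance goes back to work on randomized coordinate descent \cite{nesterov,luxiao}. Accelerated subspace versions are studied in \cite{omiya}. These arguments use that the expected step is a multiple of the gradient. This fails for RSO, because its gradient is evaluated at a point that depends on the subspace.

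\textbf{Exact block and subspace minimization.} Rates of order $1/K$ under a bounded sublevel set are known for alternating and block minimization \cite{beck,hong}, random line search \cite{stich} and subspace Newton steps \cite{rsn}. For smooth convex losses, limit points of proximal block minimization and of two-block minimization are optimal \cite{grippo}. Powell's cycling example \cite{powell} is nonconvex. The closest negative result we know is due to Bolte and Pauwels \cite{bolte}. They construct smooth convex coercive functions on which the iterates of exact block minimization do not converge. The loss still converges to its minimum in their examples, whereas in Theorem~\ref{thm-noprox} it does not.

\textbf{Descent without distance monotonicity.} Vanishing gradients along an unbounded sequence do not imply minimization, even for convex functions \cite{auslender,todd}. Our first example uses this classical geometry. The new step is to make an unbiased random method follow such a sequence. Variable metric methods retain control of the distance when the metric changes summably \cite{combettes}, and descent in general norms without such control is studied in \cite{broximal}. Our second example moves through fresh coordinates, an idea familiar from the Hilbert space examples of \cite{baillon,hundal}. We also use smooth convex interpolation \cite{taylor,azagra} and the Lyapunov method of stochastic approximation \cite{kushner}.

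\section{Preliminaries}

\subsection{The RSO Iteration}
Let $W=\{W_\ell\}$ with $W_\ell\in\RR^{m_\ell\times n_\ell}$, and let $P=\{P_\ell\}$ with $P_\ell\in\RR^{m_\ell\times r_\ell}$. Products are taken layer by layer, and $\|\cdot\|$ is the Frobenius norm over all layers. For $\eta\in(0,\infty]$, RSO is
\begin{equation}\label{eq-rso}
B^k\in\argmin_B\Big\{f(W^k+P^kB)+\frac1{2\eta}\|B\|^2\Big\},\qquad W^{k+1}=W^k+P^kB^k .
\end{equation}
The value $\eta=\infty$ removes the proximal term. We study exact solutions of the subproblems. They meet the inexactness criterion of \cite{rso} at every tolerance, so our lower bounds apply to that framework as well.

\begin{assumption}\label{ass-f}
The loss $f$ is convex, has an $L$-Lipschitz gradient, and attains its minimum $f^*$ at some $W^*$.
\end{assumption}

\begin{assumption}\label{ass-p}
The $P^k$ are independent copies of a random $P$ with $P_\ell^\top P_\ell=(m_\ell/r_\ell)I$ and $\EE[P_\ell P_\ell^\top]=I$ for all $\ell$.
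\end{assumption}

Assumption~\ref{ass-p} is the sampling condition of \cite{rso}. We write
\[
\hat L=L\max_\ell\frac{m_\ell}{r_\ell},\qquad \tau=\eta\hat L,\qquad h=\frac{\tau}{L},\qquad R=\|W^0-W^*\|,\qquad \Delta_0=f(W^0)-f^* .
\]
The step size analyzed in \cite{rso} corresponds to $\tau=1/2$.

\subsection{One Gradient Step per Subspace}
For comparison, consider $W^{k+1}=W^k-\eta P^k(P^k)^\top\nabla f(W^k)$ with $\tau\le1$. Each step lowers the loss by at least $\frac\eta2\|(P^k)^\top\nabla f(W^k)\|^2$. As in \cite{nesterov,luxiao}, it follows that $\EE[\|W^k-W^*\|^2+2hf(W^k)]$ drops by at least $2\eta(\EE f(W^k)-f^*)$. Summing gives
\begin{equation}\label{eq-explicit}
\EE f(W^K)-f^*\le \frac{R^2}{\eta K}.
\end{equation}

\section{A Hidden Change of Metric}\label{sec-metric}

This section describes the mechanism behind both negative results. Consider one layer with $1\le r<m$. Put $p=r/m$ and $\Pi=pPP^\top$. Then $\Pi$ is an orthogonal projector of rank $r$ with $\EE\Pi=pI$, and $h=\eta/p$. An RSO step is $W^+=W-S$, where $S$ is characterized by
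\begin{equation}\label{eq-opt}
S=\Pi S,\qquad h^{-1}S=\Pi\nabla f(W^+).
\end{equation}

Let $W=[W_1,W_2,\dots]$ consist of $m\times m$ blocks. Thus $W\in\RR^{m\times m}\otimes\cH$, where $\cH$ is a Euclidean space or $\ell^2(\mathbb Z)$. With $J=I_m/\sqrt m$, write
\[
W=J\otimes y+Z,\qquad y\in\cH,\qquad\text{every block of $Z$ traceless}.
\]
We identify $W$ with $(y,Z)$. The projector $\Pi$ acts on each block by left multiplication, and operators on $\cH$ act on the block index. Our losses agree, on a suitable region, with
\begin{equation}\label{eq-F}
F(y,Z)=\phi(y)+\tfrac12\ip{Z}{T(y)Z},\qquad T(y)\succ0 .
\end{equation}

\begin{lemma}\label{lem-step}
Suppose that (\ref{eq-opt}) holds and $\nabla f(W^+)=J\otimes g+TZ^+$ with $T\succ0$. Put $A=h^{-1}I+(1-p)T$, $\zeta=\ip{\Pi J}{Z}\in\cH$ and $U=\|\Pi Z\|^2/\|Z\|^2$, with $U=p$ if $Z=0$. Then $\EE\zeta=0$, $\EE U=p$, and
\begin{equation}\label{eq-step}
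y^+-y=-pA^{-1}g-A^{-1}T\zeta,\qquad \|Z^+\|\le(1-cU)\|Z\|+\|A^{-1}g\| .
\end{equation}
Here $c\in(0,1)$ depends only on $p$ and on an upper bound for $\|(hT)^{-1}\|$. If $h=\infty$, the statement holds for every Hilbert norm on $\cH$.
\end{lemma}

The lemma shows that $Z$ stays small while $y$ drifts along $-pA(y)^{-1}\nabla\phi(y)$. A low-rank step cannot move $y$ without also moving $Z$, so the curvature in $Z$ becomes a preconditioner for $y$. The loss can change this preconditioner from point to point. Its condition number can approach
\[
\kappa=1+(1-p)hL=1+(1-r/m)\tau ,
\]
which is enough to turn the gradient by any angle whose cosine exceeds $\sa(\sqrt\kappa)$. We use this freedom to lead RSO downhill and away from the minimizer at the same time.

\section{Convergence Analysis}

We first show that the proximal term cannot be dropped. All proofs are in the appendices.

\begin{theorem}[No proximal term]\label{thm-noprox}
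Let $1\le r<m$, $L>0$, $\varepsilon\in(0,1)$ and $\eta=\infty$, and fix a law satisfying Assumption~\ref{ass-p}. There are a loss $f$ on $\RR^{m\times2m}$ satisfying Assumption~\ref{ass-f} and a point $W^0$ with $\Delta_0>0$ for which the following holds with probability at least $1-\varepsilon$. Every subproblem has a unique solution, $\|W^k\|\to\infty$, and
\[
f(W^k)-f^*\ge(1-\varepsilon)\Delta_0\qquad\text{for all }k .
\]
\end{theorem}

Any proximal term, however weak, rules out this behavior.

\begin{theorem}[Upper bound]\label{thm-upper}
Under Assumptions~\ref{ass-f} and~\ref{ass-p}, let $\eta<\infty$ and $\alpha=\sa(\sqrt{4+2\tau}-1)$. Then, for all $K\ge1$,
\[
\EE f(W^K)-f^*\le\Delta_0^{1-\alpha}\left(\frac{(1+2\tau)(2+\tau)R^2}{2\eta K}\right)^{\alpha}.
\]
\end{theorem}

For $\tau=1/2$ the bound is $\Delta_0^{1-\alpha}(5\hat LR^2/K)^\alpha$ with $\alpha=0.9779\ldots$. The next theorem shows that an exponent below one is unavoidable.

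\begin{theorem}[Lower bound]\label{thm-lower}
Let $1\le r<m$, $L>0$ and $\eta<\infty$, and fix a law satisfying Assumption~\ref{ass-p}. Let $\sa(\sqrt\kappa)<\beta<1$. There are $c,C>0$ with the following property. For every $K\ge2$ there are $n\le Cm\log K$, a loss $f$ on $\RR^{m\times n}$ satisfying Assumption~\ref{ass-f}, and a point $W^0\ne W^*$ such that
\[
f(W^K)-f^*\ge c\,LR^2K^{-\beta}\qquad\text{with probability at least }1/2 .
\]
\end{theorem}

\textbf{The worst-case exponent.} Fix $m$, $r$, $L$, $\eta$ and the sampling law. Let $\alpha^\star$ be the supremum of all $\alpha$ for which $\EE f(W^K)-f^*\le CLR^2K^{-\alpha}$ holds with $C$ independent of $n$, $f$, $W^0$ and $K$. Since $\Delta_0\le LR^2/2$, the two theorems give
\begin{equation}\label{eq-bracket}
\sa\big(\sqrt{4+2\tau}-1\big)\ \le\ \alpha^\star\ \le\ \sa\big(\sqrt{1+(1-r/m)\tau}\big)\ <\ 1 .
\end{equation}
We do not determine $\alpha^\star$ exactly. In the limit $r/m\to0$, the two bounds are within a factor $\sqrt2$ for every $\tau$, and they give the same leading term of $1-\alpha^\star$ as $\tau\to0$. Table~\ref{tab-rates} summarizes this regime.

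\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
\textbf{Update in each subspace}&\textbf{Exponent guaranteed}&\textbf{Exponent at most}\\
\midrule
One gradient step, by (\ref{eq-explicit})&$1$&--\\
Exact solution, $\tau\to0$&$1-\tau^2/8+O(\tau^3)$&$1-\tau^2/8+O(\tau^3)$\\
Exact solution, $\tau=1/2$&$0.9779$&$0.9798$\\
Exact solution, $\tau\to\infty$&$(\sqrt2+o(1))/\sqrt\tau$&$(2+o(1))/\sqrt\tau$\\
Exact solution, no proximal term&\multicolumn{2}{c}{the loss need not converge to $f^*$}\\
\bottomrule
\end{tabular}
\caption{\small Exponents $\alpha$ in the bound $O(LR^2K^{-\alpha})$ for smooth convex losses, in the limit $r/m\to0$.}
\label{tab-rates}
\end{table}

\textbf{Consequences for block coordinate methods.} With $r=1$ and coordinate sampling, (\ref{eq-rso}) is randomized proximal block minimization over the rows of $W$. By Theorem~\ref{thm-lower}, the sublevel radius in its $O(1/K)$ bound cannot be replaced by the initial distance, even for two blocks. Now take $m=2$ and $\eta=\infty$. On the event in Theorem~\ref{thm-noprox}, drawing the same row twice in succession does not move the iterate. Deleting these repetitions leaves ordinary alternating minimization. Hence alternating minimization can fail to minimize a smooth convex function on $\RR^4\times\RR^4$ that has a minimizer, although every block minimizer along the run is unique.

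\section{Conclusion}

On smooth convex losses, the proximal term is what guarantees that RSO minimizes the loss, and its weight controls the exponent of the worst-case rate. For every fixed weight, that exponent is smaller than the one attained by a single gradient step per subspace.

Two questions remain. The first is to close the gap in (\ref{eq-bracket}). The second concerns fixed dimension. Our lower bound uses $O(m\log K)$ columns, and we do not know the best exponent when the constant may depend on the number of columns.

\appendix

\section{Proof of the Upper Bound}

\begin{proof}[Proof of Theorem~\ref{thm-upper}]
Put
\[
\delta_k=\EE f(W^k)-f^*,\qquad d_k=\delta_k-\delta_{k+1}\ge0,\qquad \rho_k=\EE\|W^k-W^*\|^2+h\delta_k .
\]
These are finite because $\|B^k\|^2\le2\eta\Delta_0$. We may assume $\delta_K>0$. Let $w=\sqrt{4+2\tau}-1$ and $q=(w-1)^2/(2w)$. Then $\alpha=1/(1+q)$ and $(w-1)^2+4(w-1)=2\tau$.

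Fix $k<K$, write $P=P^k$, and set
\[
g=P^\top\nabla f(W^k),\qquad a=P^\top\nabla f(W^{k+1}),\qquad u=g-a,\qquad x=P^\top(W^k-W^*).
\]
Norms and inner products of these four random variables are taken in $L^2$. Since $P$ is independent of $W^k$ and $\EE PP^\top=I$, convexity gives
\begin{equation}\label{eq-iso}
\|x\|^2\le\rho_k,\qquad\ip gx\ge\delta_k .
\end{equation}

\textbf{Step 1: the subproblem.} The function $B\mapsto f(W^k+PB)$ is convex and $\hat L$-smooth. Its gradient is $g$ at $0$ and $a$ at $B^k=-\eta a$. The standard two-point inequalities for such functions yield
\begin{equation}\label{eq-two}
d_k\ge\eta\Big(\|a\|^2+\frac{\|u\|^2}{2\tau}\Big),\qquad\ip ua\ge\frac{\|u\|^2}{\tau}.
\end{equation}
By the choice of $w$,
\begin{equation}\label{eq-key}
\|g-wa\|^2=\|u-(w-1)a\|^2\le(w-1)^2\|a\|^2+\Big(1-\frac{2(w-1)}\tau\Big)\|u\|^2\le\frac{(w-1)^2d_k}{\eta}.
\end{equation}

\textbf{Step 2: growth of the distance.} We have $\EE\|W^{k+1}-W^k\|^2\le h\eta\|a\|^2\le hd_k$. With (\ref{eq-iso}), (\ref{eq-key}) and the AM--GM inequality, this gives
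\begin{align*}
\rho_{k+1}-\rho_k&\le-2\eta\ip ax=\frac{2\eta}w\big(\ip{g-wa}{x}-\ip gx\big)\\
&\le\frac2w\Big((w-1)\sqrt{\eta d_k\rho_k}-\eta\delta_k\Big)\le q\rho_k\frac{d_k}{\delta_k}.
\end{align*}
Since $1+qt\le(1-t)^{-q}$ on $[0,1)$, the sequence $\rho_k\delta_k^q$ is nonincreasing.

\textbf{Step 3: descent.} By Cauchy--Schwarz and (\ref{eq-two}), $\|g\|^2\le(1+2\tau)d_k/\eta$. By (\ref{eq-iso}), $\|g\|^2\ge\delta_k^2/\rho_k$. Therefore
\[
\delta_{k+1}^{-(1+q)}\ge\delta_k^{-(1+q)}\Big(1+\frac{d_k}{\delta_k}\Big)\ge\delta_k^{-(1+q)}+\frac{\eta}{(1+2\tau)\rho_0\delta_0^q}.
\]
Sum over $k<K$, and use $\delta_0=\Delta_0$ and $\rho_0\le(1+\tau/2)R^2$.
\end{proof}

\section{Tools for the Lower Bounds}

From here on, $c$ and $C$ are positive constants that may change from line to line. They may depend on the fixed parameters of a construction, but not on the point considered or on $K$. We write $\rD$ for the derivative.

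\subsection{One Step}

\begin{proof}[Proof of Lemma~\ref{lem-step}]
The two expectations follow from $\EE\Pi=pI$. Note that $\ip J{\Pi J}=p$ for every draw. Let $Q$ be the orthogonal projector onto matrices with traceless blocks. If $S=\Pi S$, then $\|\ip JS\|=\|\ip{\Pi J}S\|\le\sqrt p\|S\|$, so
\begin{equation}\label{eq-Q}
\|QS\|^2\ge(1-p)\|S\|^2 .
\end{equation}
Put $u=y-y^+=\ip JS$, so that $Z^+=Z-S+J\otimes u$. Pairing (\ref{eq-opt}) with $J$ gives $h^{-1}u=pg+T(\zeta-(1-p)u)$. This is the first part of (\ref{eq-step}).

Next let $S_1=\Pi J\otimes A^{-1}g$, $S_0=S-S_1$ and $Z_0=Z-QS_0$. Then $Z^+=Z_0-QS_1$ and $\|QS_1\|\le\|A^{-1}g\|$. Since $\Pi QS_1=(1-p)S_1$, equation (\ref{eq-opt}) reduces to $\Pi Z_0=(hT)^{-1}S_0$. Hence $\ip{Z_0}{QS_0}=\ip{\Pi Z_0}{S_0}\ge0$, and
\[
\|Z\|^2\ge\|Z_0\|^2+(1-p)\|S_0\|^2,\qquad\|\Pi Z\|\le\big(1+\|(hT)^{-1}\|\big)\|S_0\| .
\]
These give $\|Z_0\|\le(1-cU)\|Z\|$. If $h=\infty$, then $\Pi Z_0=0$, and the argument does not depend on the inner product of $\cH$.
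\end{proof}

\subsection{Extension to a Global Loss}

We use the following theorem of \cite{azagra}; the case of finite sets is in \cite{taylor}. Suppose that values $F(W)$ and vectors $\nabla F(W)$ are prescribed on an arbitrary subset of a Hilbert space, and that every ordered pair of its points satisfies
\begin{equation}\label{eq-interp}
F(\tilde W)-F(W)-\ip{\nabla F(W)}{\tilde W-W}\ge\frac1{2L}\|\nabla F(\tilde W)-\nabla F(W)\|^2 .
\end{equation}
Then some convex $f$ on the whole space, with $L$-Lipschitz gradient, has these values and gradients.

We apply this to the function (\ref{eq-F}) on an open set $\cD$, together with the origin, where we prescribe value $0$ and gradient $0$. The resulting $f$ satisfies Assumption~\ref{ass-f} with $W^*=0$ and $f^*=0$.

\subsection{Following a Vector Field}

Let $\phi$, $T\succ0$, $\sigma>0$ and $V\ge0$ be smooth on an open set $\cU\subset\cH$. The function $\sigma$ will be the relative step length, and $V$ will measure the deviation from a target curve. Put
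\[
A=h^{-1}I+(1-p)T,\qquad v=-pA^{-1}\nabla\phi .
\]
To each $y\in\cU$ attach an operator $Y\succ0$ and the \emph{local norm} $|\cdot|_y=\|Y^{-1}\cdot\|$. If $h<\infty$, we require that $Y$ be a scalar and that $T\succeq cI$. \emph{Local coordinates} at $y$ are obtained by applying $Y^{-1}$. In them, $T$ and $A$ become $YTY$ and $YAY$.

Fix $\gamma\in(0,1/10]$ and $\sigma_*>0$. Call $(y,Z)$ \emph{inner} if $V(y)\le1$, $\sigma(y)\le\sigma_*$ and $|Z|_y\le\sigma(y)^{1-\gamma/2}$. Its \emph{box} is the set of $(y',Z')$ with $|y'-y|_y\le\sigma(y)^{1-\gamma}$ and $|Z'|_y\le\sigma(y)^{1-\gamma}$.

\begin{lemma}\label{lem-track}
Suppose that the following hold for every inner point $(y,Z)$. Here $\sigma=\sigma(y)$, and the norm bounds are in local coordinates at $y$ and hold throughout the box.
\begin{itemize}
\item[(a)] $f=F$ near the box. For every $\Pi$, the RSO step from $(y,Z)$ exists, is unique, and ends in the box.
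\item[(b)] $\|A^{-1}\|\,\|\rD T\|\le C\sigma^{-\gamma}$, $\ \|v\|+\|\rD v\|\le C\sigma$, and $|\cdot|_{y'}\le(1+C\sigma^{1-\gamma})|\cdot|_y$.
\item[(c)] The first two derivatives of $\log\sigma$ are bounded by $C$, and $-C\sigma\le\rD\log\sigma\,[v]\le-c\sigma$ at $y$.
\item[(d)] The first two derivatives of $V$ are bounded by $C\sigma^{3\gamma-1}$, and $\rD V[v]\le0$ at $y$.
\end{itemize}
Let $\varepsilon\in(0,1)$. Start RSO at $(y^0,0)$ with $V(y^0)=0$ and $\sigma(y^0)$ small enough. Then there is an event $\Omega$ of probability at least $1-\varepsilon$ on which all iterates are inner, $V(y^k)\le\varepsilon$ for all $k$, and $\sigma(y^k)\to0$. Moreover,
\[
\EE\big[\mathbf 1_\Omega/\sigma(y^K)\big]\le1/\sigma(y^0)+CK .
\]
\end{lemma}

\begin{proof}
Consider one step from an inner point with small $\sigma$. Work in local coordinates at $y$, and put $X=|Z|_y/\sigma$. By (a), Lemma~\ref{lem-step} applies with $T=T(y^+)$ and $g=\nabla_yF(y^+,Z^+)$. By (b),
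\[
-pA^{-1}g=v(y^+)+O(\sigma^{-\gamma}|Z^+|_y^2),
\]
which is $O(\sigma)$ in the box. Since $\|A^{-1}T\|\le1/(1-p)$, we obtain
\begin{equation}\label{eq-size}
|Z^+|_y\le\sigma\big((1-cU)X+C\big),\qquad|y^+-y|_y\le C\sigma(1+X).
\end{equation}
The operator $A^{-1}T=(I-(hA)^{-1})/(1-p)$ is $C\sigma^{-\gamma}$-Lipschitz on the box by (b). So we may replace $y^+$ by $y$ in $v$ and in $A^{-1}T$, at a cost of $O(\sigma^{2-\gamma}(1+X^2))$ in (\ref{eq-step}). As $\EE\zeta=0$, this gives $\EE[y^+-y]=v(y)+O(\sigma^{2-\gamma}(1+X^2))$. If the first two derivatives of a function $\Psi$ are bounded by $M_\Psi$ on the box, Taylor's formula now yields
\begin{equation}\label{eq-test}
\EE\Psi(y^+)-\Psi(y)=\rD\Psi[v]+O\big(M_\Psi\sigma^{2-\gamma}(1+X^2)\big).
\end{equation}
By (c) and (d), the expected increment of $V+\sigma^\gamma$ is therefore at most
\[
\sigma^{1+\gamma}\big(-c+C\sigma^\gamma(1+X^2)\big).
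\]

Let $j=4/\gamma$. In one step, $\sigma$ changes by a factor $1+O(\sigma^{1-\gamma})$, and the local norm grows by at most such a factor. Also $\EE(1-cU)^j\le1-cp$. By (\ref{eq-size}), the expected increment of $\sigma^{1+\gamma}X^j$ is at most $\sigma^{1+\gamma}(C-cX^j)$. Define
\[
\cV=V+\sigma^\gamma+\varepsilon_1\sigma^{1+\gamma}X^j
\]
with a small constant $\varepsilon_1>0$. Since $X^2\le1+X^j$, we get $\EE\cV^+\le\cV-c\sigma^{1+\gamma}$ at every inner point with sufficiently small $\sigma$.

Choose $\varepsilon_2\le\min\{\varepsilon,\varepsilon_1\}$ small. If $\cV\le\varepsilon_2$, then $V\le\varepsilon$, $\sigma$ is small, and $X^j\le\sigma^{-2}$, so the point is inner. Hence $\cV$, stopped when it first exceeds $\varepsilon_2$, is a nonnegative supermartingale. Let $\Omega$ be the event that it is never stopped. The maximal inequality gives $\mathbb P(\Omega^c)\le\sigma(y^0)^\gamma/\varepsilon_2\le\varepsilon$. The negative drift gives $\sum_k\sigma(y^k)^{1+\gamma}<\infty$ on $\Omega$, after removing a null set. Finally, (\ref{eq-test}) with $\Psi=1/\sigma$ shows that the expected increment of $1/\sigma$ before stopping is at most $C+C\sigma^{1-\gamma}(1+X^2)\le C$.
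\end{proof}

\section{Failure without the Proximal Term}

\begin{proof}[Proof of Theorem~\ref{thm-noprox}]
\textbf{Step 1: the construction.} Let $\cH=\RR^2$, $\cU=(0,\infty)^2$, $Y=\mathrm{diag}(y_1,y_2)$ and $\gamma=1/10$. Put
\[
\sigma=y_2^{-1/4},\qquad\theta=\sigma^{0.01},\qquad\phi_0=\frac{y_1^4}{y_2^2},\qquad\phi=\phi_0+200\,\theta,\qquad V=(\log\phi_0)^2 .
\]
Let $o=(2,-1)^\top$ and $\bar g=Y\nabla\phi=2\phi_0\,o-(0,\theta/2)^\top$. Define $T$ by
\[
YTY=\sigma^{-1}\big(\theta^{-1}\bar g\bar g^\top+oo^\top\big).
\]
The vector $(1,2)^\top$ is orthogonal to $o$ and has inner product $-\theta$ with $\bar g$. It follows that
\[
v=\frac{p}{1-p}\,\sigma\,(y_1,2y_2)^\top .
\]
This field moves outward along the parabolas $\phi_0=\mathrm{const}$. Take
\[
\cD=\{V<4,\ \sigma<2\sigma_*,\ |Z|_y<2\sigma^{0.9}\}
\]
with $\sigma_*$ small. On $\cD$ we have $y_1\asymp\sigma^{-2}$ and $y_2=\sigma^{-4}$.

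\textbf{Step 2: local estimates.} Fix $W=(y,Z)\in\cD$. Use local coordinates at $y$ on the convex set $\{|y'-y|_y\le1/2,\ |Z'|_y\le C\sigma^{0.9}\}$. The matrix $\theta^{-1}\bar g\bar g^\top+oo^\top$ has determinant $\theta$ and trace $O(1/\theta)$. Its entries are finite sums of monomials in $y$, each of size $O(1/\theta)$. Hence
\begin{equation}\label{eq-Tbounds}
T\succeq c\sigma^{-0.98}I,\qquad\|T\|+\|\rD T\|+\|\rD^2T\|\le C\sigma^{-1.01}.
\end{equation}
The function $\theta$ is convex, and $Y\nabla^2\phi_0Y=\phi_0\left(\begin{smallmatrix}12&-8\\-8&6\end{smallmatrix}\right)\succ0$. So the second derivative of $F$ in a direction $(d,E)$ is at least
\begin{equation}\label{eq-strong}
c|d|_y^2+c\sigma^{-0.98}|E|_y^2-C\sigma^{-0.11}|d|_y|E|_y-C\sigma^{0.79}|d|_y^2\ \ge\ c\big(|d|_y^2+\sigma^{-0.98}|E|_y^2\big).
\end{equation}
The Hessian of $F$ has norm $O(\sigma^{-1.01})$, and its gradient has norm $O(\sigma^{-0.11})$. Returning to the original coordinates multiplies gradients by $Y^{-1}$, whose norm is $O(\sigma^2)$.

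\textbf{Step 3: the extension.} We check (\ref{eq-interp}) for $W,\tilde W\in\cD$. Let $\nu=|\tilde y-y|_y$.

If $\nu\le1/2$, the left side is at least $c|\tilde W-W|_y^2$ by (\ref{eq-strong}). The right side is at most $C\sigma^{1.98}|\tilde W-W|_y^2$.

Let $\nu>1/2$. The contribution of $\phi$ to the left side is at least $c$ at local distance $1/2$. By convexity along the segment, it is at least $c\nu$ at $\tilde y$. Next,
\[
|\tilde Z|_y\le2\tilde\sigma^{0.9}\max_i(\tilde y_i/y_i)\le C\sigma^{0.9}\nu .
\]
For $\tilde\sigma\le\sigma$ this uses $\tilde y_i/y_i\le1+\nu$, and for $\tilde\sigma>\sigma$ it uses $\tilde y_i/y_i\le C(\sigma/\tilde\sigma)^2$. The term $\frac12\ip Z{TZ}$ is nonnegative at $\tilde W$, so by (\ref{eq-Tbounds}) its contribution is at least $-C\sigma^{0.79}\nu$. The left side is thus at least $c$. The right side tends to $0$ uniformly as $\sigma_*\to0$.

For the two pairs formed by $W$ and the origin, the left sides are $F(W)$ and $\ip{\nabla F(W)}W-F(W)$. Both equal $\phi_0+o(1)$, because $\phi_0$ is homogeneous of degree two. The right sides are $o(1)$. So (\ref{eq-interp}) holds for small $\sigma_*$, and the extension $f$ exists.

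\textbf{Step 4: the dynamics.} The box of an inner point lies in $\cD$. By (\ref{eq-Q}) and (\ref{eq-strong}), $F$ is $c\sigma^{-0.98}$-strongly convex on the box along directions $S=\Pi S$, in the local norm. At an inner point its gradient is $O(\sigma^{-0.06})$ in local coordinates. Hence $F(W-S)>F(W)$ when $|S|_y=\frac12\sigma^{0.9}$. Since $f$ is convex, the subproblem has a unique minimizer, and it lies in the box. This is condition (a) of Lemma~\ref{lem-track}.

By (\ref{eq-Tbounds}), $\|A^{-1}\|\|\rD T\|\le C\sigma^{-0.03}$. The remaining conditions follow from the explicit formulas, with $\rD V[v]=0$ and $\rD\log\sigma[v]=-p\sigma/(2-2p)$.

Apply Lemma~\ref{lem-track} with a small $\varepsilon'\le\varepsilon$, starting far out on the parabola $\phi_0=1$. On $\Omega$ we have $y_2^k\to\infty$ and $f(W^k)\ge\phi_0(y^k)\ge e^{-\sqrt{\varepsilon'}}$ for all $k$. Finally, $f^*=0$, and $\Delta_0=1+200\,\theta(y^0)$ is as close to $1$ as we wish.
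\end{proof}

\section{Failure of the \texorpdfstring{$1/K$}{1/K} Rate}

We build one loss on $\cH=\ell^2(\mathbb Z)$ and truncate it at the end. Define $b>0$ by $1+2b=1/\beta$. Fix $\lambda>1$ with $1/(1+2b\lambda)>\sa(\sqrt\kappa)$, and put $a=b+1/\lambda$.

\subsection{The Curve}

Let $\psi_0(x)\propto e^{-abx^2}$ have unit norm in $L^2(\RR)$. Let $\psi(x)=\psi_0(x)\omega(x/M)$, where $\omega$ is a fixed smooth cutoff that is supported in $[-1,1]$ and equals $1$ near $0$. For an integer $N$ define
\[
u_s=\big(N^{-1/2}\psi(i/N-s)\big)_{i\in\mathbb Z},\qquad\Gamma(s)=e^{bs}u_s .
\]
These vectors and their derivatives in $s$ are supported in the \emph{window} $\{i:|i/N-s|\le M\}$. The loss will take the value $e^{-s}$ at $\Gamma(s)$. Its gradient there will be the vector $G(s)\in\mathrm{span}\{u_s,u_s'\}$ determined by
\begin{equation}\label{eq-G}
\ip{G(s)}{\Gamma(s)}=\lambda e^{-s},\qquad\ip{G(s)}{\Gamma'(s)}=-e^{-s}.
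\end{equation}
Increasing $s$ by $1/N$ shifts all these vectors by one coordinate and rescales them. This periodicity makes the estimates below uniform in $s$. In particular, $\Gamma$ and its derivatives are $O(e^{bs})$, while $G$ and its derivatives are $O(e^{-(1+b)s})$.

\begin{lemma}\label{lem-curve}
For suitable $M$ and $N$, the vector $G(s)$ is well defined, and the cosine of the angle between $G(s)$ and $-\Gamma'(s)$ stays in a compact subset of $(\sa(\sqrt\kappa),1)$. Moreover, for all $s$ and $t$,
\begin{equation}\label{eq-margin}
e^{-t}-e^{-s}-\ip{G(s)}{\Gamma(t)-\Gamma(s)}\ge c\,e^{-\min\{s,t\}}\min\{1,(t-s)^2\}.
\end{equation}
\end{lemma}

\begin{proof}
Put $x=t-s$. Let $N\to\infty$ and then $M\to\infty$. The kernel $\ip{u_s}{u_t}$ and each of its derivatives converge to those of $e^{-abx^2/2}$, uniformly even after multiplication by $e^{ax}$. Indeed, the first limit is a limit of Riemann sums that vanish for $|x|>2M$. The second follows from Cauchy--Schwarz, since the derivatives of $\psi$ converge to those of $\psi_0$ in $L^2$ with any exponential weight.

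In the limit, $u_s$ and $u_s'$ are orthogonal with squared norms $1$ and $ab$, and $G(s)=\lambda e^{-(1+b)s}(u_s-u_s'/b)$. Since $\Gamma'(s)=e^{bs}(bu_s+u_s')$, the limiting cosine is $(a-b)/(a+b)=1/(1+2b\lambda)$. This proves the first claim.

Let $H(s,t)=\lambda^{-1}e^{s+x/\lambda}\ip{G(s)}{\Gamma(t)}$. By (\ref{eq-G}), $H=1$ and $\partial_tH=0$ at $t=s$. The function $H$ converges uniformly, with two derivatives in $t$, to
\[
(1-ax)e^{ax}e^{-abx^2/2}\le e^{-abx^2/2}.
\]
So $H\le1$ everywhere once $M$, and then $N$, are large. The left side of (\ref{eq-margin}) is then at least
\[
e^{-s}\big[e^{-x}-1+\lambda(1-e^{-x/\lambda})\big].
\]
The bracket vanishes at $0$, has second derivative $1-1/\lambda>0$ there, and has a first derivative with the sign of $x$. It is asymptotic to $e^{-x}$ as $x\to-\infty$. This gives (\ref{eq-margin}).
\end{proof}

\subsection{The Loss}

\textbf{The metric.} Put $\sigma(s)=e^{-(1+2b)s}$. The matrix $\mathrm{diag}(\kappa_1,\kappa_2)$ turns the vector $(\sqrt{\kappa_2},\sqrt{\kappa_1})$ by an angle with cosine $\sa(\sqrt{\kappa_2/\kappa_1})$. Fix $\kappa_1>1$ close to $1$. By Lemma~\ref{lem-curve}, there are a smooth periodic function $\kappa_2(s)\in(\kappa_1,\kappa)$ and smooth unit vectors $o_s\in\mathrm{span}\{u_s,u_s'\}$ such that
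\[
A(s)=h^{-1}\big(\kappa_1I+(\kappa_2(s)-\kappa_1)o_so_s^\top\big)
\]
maps $-\Gamma'(s)$ to a positive multiple of $G(s)$. By scaling,
\begin{equation}\label{eq-tangent}
-pA(s)^{-1}G(s)=\mu(s)\sigma(s)\Gamma'(s)
\end{equation}
with $\mu$ positive and periodic. Set $T=(A-h^{-1}I)/(1-p)$. By the definition of $\kappa$, the spectrum of $T$ stays in a compact subset of $(0,L)$.

\textbf{Coordinates near the curve.} For small $\rho>0$, let $\cU$ be the set of points
\[
y=\Gamma(s)+\xi,\qquad\xi\perp\Gamma'(s),\qquad\|\xi\|<\rho e^{bs}.
\]
The norm of $y$ fixes $s$ up to a bounded error. On bounded ranges of $t-s$, (\ref{eq-margin}) and its version with $s$ and $t$ exchanged give $\|\Gamma(t)-\Gamma(s)\|\ge ce^{bs}|t-s|$. So $y$ fixes $s$ up to $O(\rho)$. By the implicit function theorem, $s$ and $\xi$ are then well-defined smooth functions on the open set $\cU$, with
\[
\nabla s=\frac{\Gamma'(s)}{\|\Gamma'(s)\|^2-\ip\xi{\Gamma''(s)}}.
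\]
We regard $\sigma$, $A$ and $T$ as functions of $y$ through $s$.

\textbf{The function $\phi$.} Choose a smooth $\chi:\RR\to(0,1]$ that equals $1$ on $(-\infty,M]$ and $e^{-bx}$ for large $x$. Each derivative of $\chi$ is $O(\chi)$. Let $\chi_s$ be the diagonal operator with entries $\chi(i/N-s)$, and put $\|d\|_s^2=\ip d{\chi_sd}$. The operator $\chi_s$ is the identity on the window and commutes with $A(s)$. It also satisfies
\begin{equation}\label{eq-future}
\|\chi_s\Gamma(t)\|\le Ce^{bs}\qquad\text{for all }t .
\end{equation}
For a large constant $\Lambda$, define
\[
\phi(y)=e^{-s}+\ip{G(s)}\xi+\tfrac\Lambda2\sigma(s)\|\xi\|_s^2 .
\]
Using (\ref{eq-G}) and $\xi\perp\Gamma'$, we find
\begin{equation}\label{eq-gradphi}
\nabla\phi=G+\Lambda\sigma\chi_s\xi+\Big(\ip{G'}\xi+\tfrac\Lambda2\ip\xi{(\sigma\chi_s)'\xi}\Big)\nabla s .
\end{equation}

We claim that, for large $\Lambda$ and then small $\rho$,
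\begin{equation}\label{eq-hess}
c\sigma\|d\|_s^2\le\nabla^2\phi[d,d]\le C\sigma\|d\|_s^2\qquad\text{on }\cU .
\end{equation}
By periodicity it suffices to consider $s\in[0,1]$. Put $\dot s=\ip{\nabla s}d$ and $\dot\xi=d-\dot s\Gamma'$, so that $\|d\|_s\asymp|\dot s|+\|\dot\xi\|_s$. Differentiating (\ref{eq-gradphi}) gives
\[
\nabla^2\phi[d,d]=\dot s^2\ip{G'}{\Gamma'}+2\dot s\ip{G'}{\dot\xi}+\Lambda\sigma\|\dot\xi\|_s^2+O\big(\Lambda\rho\|d\|_s^2\big).
\]
The number $\ip{G'}{\Gamma'}$ is the second derivative of the left side of (\ref{eq-margin}) at $t=s$, so it is at least $c$. Also $|\ip{G'}{\dot\xi}|\le C\|\dot\xi\|_s$, because $G'$ is supported in the window. This proves (\ref{eq-hess}).

Finally, put $\gamma=\beta/10$ and $z(s)=2e^{bs}\sigma(s)^{1-\gamma}$, and let
\[
\cD=\{(y,Z):\ y\in\cU,\ s>s_*,\ \|\xi\|<2,\ \|Z\|<z(s)\}.
\]
Below, $o(\cdot)$ refers to $s_*\to\infty$ and is uniform on $\cD$. Note that $z(s)^2=4e^{-s}\sigma^{1-2\gamma}=o(e^{-s})$.

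\begin{lemma}\label{lem-extend}
For large $s_*$, condition (\ref{eq-interp}) holds on $\cD\cup\{0\}$.
\end{lemma}

\begin{proof}
Let $W,\tilde W\in\cD$ have parameters $s$ and $t$. Fix $x_0>0$ so small that, when $|t-s|\le x_0$, the segment $[y,\tilde y]$ lies in $\cU$ and has parameters within $1$ of $s$.

\emph{Near pairs: $|t-s|\le x_0$.} Put $\nu=e^{-bs}\|\tilde y-y\|_s$, $E=\tilde Z-Z$ and $z=z(s)$. By (\ref{eq-hess}), the contribution of $\phi$ to the left side of (\ref{eq-interp}) is at least $ce^{-s}\nu^2$, and
\[
\|\nabla\phi(\tilde y)-\nabla\phi(y)\|^2\le C\sigma e^{-s}\nu^2 .
\]
The first two derivatives of the function $s$ involve only window coordinates. Therefore
\[
\|\tilde T-T\|+\|\rD\tilde T-\rD T\|\le C\nu,\qquad\|\tilde T-T-\rD T[\tilde y-y]\|\le C\nu^2 .
\]
The contribution of $\frac12\ip Z{TZ}$ to the left side is exactly
\[
\tfrac12\ip E{\tilde TE}+\ip E{(\tilde T-T)Z}+\tfrac12\ip Z{(\tilde T-T-\rD T[\tilde y-y])Z}.
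\]
Its gradient changes by $\tilde TE+O(z\nu)$ in the $Z$ component and by $O(z\|E\|+z^2\nu)$ in the $y$ component. Hence the left side of (\ref{eq-interp}) minus the right side is at least
\[
ce^{-s}\nu^2+\tfrac12\ip E{(\tilde T-\tilde T^2/L)E}-o\big(e^{-s}\nu^2+\|E\|^2\big).
\]
This is nonnegative because $\tilde T-\tilde T^2/L\succeq cI$.

\emph{Far pairs: $|t-s|>x_0$.} On $\cD$ we have $F=e^{-s}(1+o(1))$ and $\|\nabla F\|^2=o(e^{-s})$. By (\ref{eq-gradphi}),
\[
\nabla_yF=G(s)+\Lambda\sigma\chi_s\xi+o(e^{-s})\nabla s .
\]
By (\ref{eq-future}), the last two terms have inner product $o(e^{-s})$ with every point of the curve $\Gamma$. Further, $\ip{\nabla_yF}{\tilde\xi-\xi}=O(e^{-(1+b)s})$ and $\ip{TZ}{\tilde Z-Z}=o(e^{-\min\{s,t\}})$. So the left side of (\ref{eq-interp}) minus the right side equals the left side of (\ref{eq-margin}), up to $o(e^{-\min\{s,t\}})$. It is therefore positive.

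\emph{Pairs containing the origin.} By the same estimates, the two left sides are $(1+o(1))e^{-s}$ and $(\lambda-1+o(1))e^{-s}$. The right sides are $o(e^{-s})$.
\end{proof}

\subsection{The Dynamics}

\begin{proof}[Proof of Theorem~\ref{thm-lower}]
Let $f$ be the extension given by Lemma~\ref{lem-extend}. We apply Lemma~\ref{lem-track} with $Y=e^{bs}I$, $V=\|\xi\|^2$ and small $\sigma_*$.

\textbf{Step 1: the hypotheses.} The box of an inner point has Euclidean radius $z(s)/2=o(1)$ in each component, so it lies in $\cD$. The subproblem is strongly convex. By (\ref{eq-opt}) and monotonicity of $\nabla f$, its solution satisfies $\|S\|\le h\|\nabla f(W)\|$. At an inner point this gives $|S|_y\le C\sigma^{1-\gamma/2}$, which proves (a).

Condition (b) and the derivative bounds in (c) follow from periodicity. By (\ref{eq-tangent}) and (\ref{eq-gradphi}), $\ip{\nabla s}v=(\mu(s)+o(1))\sigma$, which completes (c).

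For (d), we have $\nabla V=2\xi$. In local coordinates the first two derivatives of $V$ are $O(e^{2bs})=O(\sigma^{\beta-1})$, and $\beta\ge3\gamma$. Now insert (\ref{eq-gradphi}) into $\ip\xi v$. The first term contributes $0$ by (\ref{eq-tangent}). The second contributes at most $-c\Lambda\sigma\|\xi\|_s^2$, because $A$ commutes with $\chi_s$. The third contributes at most $C(1+\Lambda e^{-bs})\sigma\|\xi\|_s^2$, because $G'$ and $A^{-1}\nabla s$ are supported in the window. These two constants do not depend on $\Lambda$. So $\rD V[v]\le0$ if $\Lambda$ was chosen large and $\sigma_*$ is small.

\textbf{Step 2: the rate.} Take $\varepsilon=1/4$ and $W^0=J\otimes\Gamma(s_0)$ with $s_0$ large and fixed. By Lemma~\ref{lem-track} and Markov's inequality, with probability at least $1/2$ the event $\Omega$ occurs and $\sigma(y^K)\ge c/K$. In that case
\[
f(W^K)-f^*\ge\tfrac12e^{-s(y^K)}=\tfrac12\sigma(y^K)^\beta\ge cK^{-\beta}.
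\]
The distance $R=\|\Gamma(s_0)\|$ does not depend on $K$, so this has the stated form.

\textbf{Step 3: finitely many columns.} On $\Omega$ every step stays in its box, so $\sigma^{\gamma-1}$ grows by at most $C$ per step. Hence $s_*<s(y^k)\le C\log K$ for all $k\le K$. The windows of all such parameters lie in a fixed set $\mathcal I$ of $O(\log K)$ indices.

For $i\notin\mathcal I$, block $i$ of $\nabla f(W^k)$ equals $H_iW_i^k$, where $H_i$ is a positive semidefinite operator on $\RR^{m\times m}$. This follows from (\ref{eq-gradphi}) and the form of $T$. If $W_i^{k-1}=0$, then (\ref{eq-opt}) reads $(I+h\Pi H_i\Pi)W_i^k=0$, so $W_i^k=0$. By induction, all blocks outside $\mathcal I$ vanish on $\Omega$ up to time $K$.

Restrict $f$ to the blocks in $\mathcal I$. The restriction satisfies Assumption~\ref{ass-f} with minimizer $0$ and has $n=m|\mathcal I|\le Cm\log K$ columns. On $\Omega$ it produces the same first $K$ iterates.
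\end{proof}

\end{document}
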